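# Federated Minimax Optimization with a Common Maximizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial client participation is the dominant cost in existing guarantees for federated minimax optimization, and this cost is multiplied by a power of the condition number $\kappa$. We study problems in which the clients agree on a best response of the max player, an interpolation assumption used by Sharma, Panda and Joshi (2023). Suppose that $P$ of $n$ clients are sampled in each round. For nonconvex-PL objectives, we find an $\epsilon$-stationary point in
$$\epsilon^{-2}\Big(\sqrt\kappa+\min\{\kappa^{1/8}n^{3/4},\sqrt{\kappa n}\}/P\Big)$$
rounds, up to $\kappa^{o(1)}$ and logarithmic factors and a start-up cost. In particular, when $n\le\sqrt\kappa$, one random client per round is nearly as good as full participation, whatever the heterogeneity. We prove a lower bound for zero-respecting algorithms with unlimited local computation. It matches the upper bound when $n\le P^{4/3}\sqrt\kappa$ or $n\ge\kappa^2$, and is within $\kappa^{1/12}$ of it otherwise. For strongly convex-PL objectives, the costs of sampling and conditioning are additive for every $n$. The main tool is a dimension-free concentration inequality for the gradients of non-quadratic convex functions.

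## 1 Introduction

Adversarial training, robust learning and generative modeling lead to min-max problems. In federated learning, the data defining such a problem are spread over many clients, only a few of which are available at any time. Clients can compute extensively between messages, so the main cost is the number of communication rounds.

Sharma, Panda and Joshi (2023) identify client sampling as the largest source of error in this setting. For nonconvex-PL problems, their method needs $O(\kappa^2/\epsilon^2)$ rounds under full participation, but $O(\kappa^4/(P\epsilon^4))$ rounds with $P$ sampled clients. Local steps do not reduce the latter bound.

Their Theorem 3, on one-point-concave problems, has a further hypothesis: for every $x$, a single $y$ maximizes all the local objectives. This holds when each client faces its own adversary, and when a critic is expressive enough to be optimal for all clients at once. It also holds under label shift with class-wise adversaries, where $f_i(x,y)=\sum_c w_{ic}g_c(x,y_c)$ for arbitrary unknown weights $w_{ic}\ge0$. In that paper the hypothesis serves to extend a proof written for concave functions. We show that it changes how sampling and conditioning interact.

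**Table 1.** Communication rounds for nonconvex-PL problems. Start-up costs, logarithms and $\kappa^{o(1)}$ factors are omitted.

| Work | Common maximizer | Full participation | Partial participation |
|---|---|---|---|
| Sharma et al. (2023) | not assumed | $\kappa^2/\epsilon^2$ | $\kappa^4/(P\epsilon^4)$ |
| Shen et al. (2024) | not assumed | $\kappa/\epsilon^2$ | $\kappa^2/(P\epsilon^4)$ |
| Lan and Yang (2019), applied to $\Phi$ | assumed | $\sqrt\kappa/\epsilon^2$ | $(n+\sqrt{\kappa n})/\epsilon^2$ for $P=1$ |
| **Theorem 1** | assumed | $\sqrt\kappa/\epsilon^2$ | $\big(\sqrt\kappa+\min\{\kappa^{1/8}n^{3/4},\sqrt{\kappa n}\}/P\big)/\epsilon^2$ |
| **Theorem 3** (lower bound) | holds | $\sqrt\kappa/\epsilon^2$ | $\big(\sqrt\kappa+\min\{\kappa^{1/6}n^{2/3},\sqrt{\kappa n}\}/P\big)/\epsilon^2$ |

**Contributions.** The problem is
$$\min_{x\in\mathbb R^{d_x}}\Big\{\Phi(x):=\max_{y\in\mathbb R^{d_y}}F(x,y)\Big\},\qquad F=\frac1n\sum_{i=1}^n f_i .$$

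- We give an algorithm with stateless clients and messages of $O(d_x)$ numbers that attains the rate in Table 1. If the gradient heterogeneity is at most $\sigma$, then $n$ can be replaced by $1+\sigma^2/\epsilon^2$.
- For strongly convex-PL problems with primal condition number $\kappa_x\le\kappa$, it needs $n/P+(\kappa\kappa_x)^{1/2+o(1)}$ rounds, up to logarithms. Accelerated finite-sum methods use $n+\sqrt{n\kappa\kappa_x}$ client contacts.
- We prove a lower bound on instances whose clients are individually smooth and one-point-concave. It shows that the additive behavior of the convex case cannot extend to all $n$ in the nonconvex case.

## 2 Related Work

### 2.1 Single-client minimax

Lin et al. (2020) analyzed gradient descent ascent for nonconvex problems, and Yang et al. (2022) improved the dependence on $\kappa$ under the PL condition. Pan and Li (2026) showed that deterministic methods need $\Omega(\kappa/\epsilon^2)$ gradients for this class. For stochastic nonconvex-strongly-concave problems under averaged smoothness, Zhang et al. (2026) proved an $\Omega(\kappa^{3/2}\sigma/\epsilon^3)$ lower bound, without interpolation. Sebbouh et al. (2022, Assumption 3.9) used the common maximizer assumption to analyze randomized descent ascent.

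### 2.2 Distributed/Federated Minimax

Local descent ascent was studied by Deng and Mahdavi (2021) and Sharma et al. (2022, 2023). Shen et al. (2024) added smoothing. Private max variables, a special case of our setting, appear in Reisizadeh et al. (2020) and Yashwanth et al. (2026).

**Differences from Related Existing Work.** A common maximizer makes $\Phi$ a finite sum. For general smooth finite sums, the product of $\sqrt n$ and the square root of the condition number is unavoidable (Woodworth and Srebro, 2016; Zhou and Gu, 2019). The closest precedent for avoiding it is least squares, where Jain et al. (2018) and Agarwal et al. (2020) exploit the alignment of sampling noise with a fixed matrix. Our Lemma B.1 replaces that argument when the Hessian varies with $x$.

The algorithm nests accelerated proximal point methods (Lin et al., 2015; Frostig et al., 2015), in the manner of recursive preconditioning (Spielman and Teng, 2014). Its gradient estimators are those of Johnson and Zhang (2013) and Nguyen et al. (2017). The lower bound uses the zero-chain method of Carmon et al. (2021) and the two-machine splitting of Arjevani and Shamir (2015). The instance giving its sampling term is new.

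## 3 Preliminaries

**Notations.** Norms are Euclidean. The symbols $C$ and $\lesssim$ involve only absolute constants. Let $\Phi_i(x)=\max_y f_i(x,y)$ and $Y^*(x)=\arg\max_yF(x,y)$. Algorithms start at the origin, and $\Phi(0)-\inf\Phi\le\Delta$. A factor $a^{o(1)}$ means $\exp(O(\sqrt{\log a\,\log\log a}))$, and $O(1)$ for bounded $a$.

**Convergence Metrics.**

**Definition 1 (Stationarity).** A random point $x$ is $\epsilon$-stationary if $\mathbb E\|\nabla\Phi(x)\|^2\le\epsilon^2$.

**Definition 2 (Communication Rounds).** In one round, the server contacts $P$ clients chosen uniformly without replacement. Each of them computes locally and replies.

Such a sample can simulate $P$ independent uniform draws: generate the pattern of repetitions first, then fill it with sampled clients in random order. We therefore work with independent draws.

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

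**Assumption 2 (Global Heterogeneity).** For all $x$ and $y\in Y^*(x)$, we have $\frac1n\sum_i\|\nabla_xf_i(x,y)-\nabla_xF(x,y)\|^2\le\sigma^2$. The value $\sigma=\infty$ is allowed.

**Assumption 3 (PL in $y$).** For some $0<\mu\le L$ and all $x,y$, we have $\|\nabla_yF(x,y)\|^2\ge2\mu(\Phi(x)-F(x,y))$. We write $\kappa=L/\mu$.

**Assumption 4 (Common Maximizer).** For every $x$, some $y^*(x)$ maximizes all the functions $f_i(x,\cdot)$.

A client may have many other maximizers, so it need not be able to identify $y^*(x)$. We call $f_i$ *one-point-concave* if $\langle\nabla_yf_i(x,y),y^*(x)-y\rangle\ge\Phi_i(x)-f_i(x,y)$ for all $x,y$. Throughout, $\epsilon^2\le L\Delta$ and
$$N=\min\{n,\ 1+\sigma^2/\epsilon^2\}.$$

## 4 Algorithm for Federated Minimax Optimization with a Common Maximizer

### 4.1 Limitations of Finite-Sum Methods

Fix $\alpha$ with $\mu\le|\alpha|\le L$ such that every $f_i(\cdot,y)-\frac\alpha2\|\cdot\|^2$ is convex. In the nonconvex case, $\alpha=-L$. Define
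$$\psi_i=\Phi_i-\tfrac\alpha2\|\cdot\|^2,\qquad \psi^\lambda=\tfrac1n\textstyle\sum_i\psi_i+\tfrac\lambda2\|\cdot\|^2,\qquad \lambda_*=|\alpha|,\quad\Lambda=16L\kappa,\quad\chi=\Lambda/\lambda_*.$$
Let $D^\lambda(x,a)=\psi^\lambda(x)-\psi^\lambda(a)-\langle\nabla\psi^\lambda(a),x-a\rangle$.

**Lemma 1.** *Under Assumptions 1, 3 and 4, $\Phi=\frac1n\sum_i\Phi_i$. Each $\psi_i$ is convex and $\Lambda$-smooth, and $\nabla\Phi_i(x)=\nabla_xf_i(x,y)$ for every maximizer $y$ of $f_i(x,\cdot)$. For every client $i$ and every $\lambda\ge\lambda_*$,*
$$\|\nabla\psi_i(x')-\nabla\psi_i(x)\|^2\le\Lambda D^\lambda(x',x).\tag{1}$$
*The same bound holds with $\Phi_i$ in place of $\psi_i$.*

Standard analyses use only the average of (1) over $i$. They control sampling error in the Euclidean norm, which requires about $\chi$ clients to estimate a gradient difference. But (1) holds for each client separately, with the *global* curvature on the right. We show that about $\sqrt\chi$ clients then suffice, because the remaining error points in directions where the objective is too curved for it to matter.

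### 4.2 Proposed Algorithm

A contacted client maximizes its own objective and reports $\nabla\Phi_i$ at one or two points. We allow each reported gradient a conditional mean-square error of $\xi^2$. The server uses two estimators.

- $\mathrm{Diff}(b,a;m)$ averages $\nabla\Phi_i(b)-\nabla\Phi_i(a)$ over $\lceil m\rceil$ fresh draws.
- $\mathrm{Grad}(x;m)$ averages $\nabla\Phi_i(x)$ over $\lceil m\rceil$ fresh draws if $m<n$. Otherwise it samples until every client has replied, and averages one reply per client. The latter takes $O(1+n\log(2n)/P)$ rounds in expectation.

For $\vartheta\in(0,1]$, set
$$M_\lambda=\max\{1,\sqrt{\Lambda/\lambda}\},\qquad m(\lambda,\vartheta)=48M_\lambda\vartheta^{-3/2}\log(4M_\lambda^2/\vartheta).$$
The recursion parameters are
$$K=e^{C\sqrt{\log\chi\log\log\chi}},\quad H=\lceil\log_K\chi\rceil+3,\quad S=\lceil48\sqrt K\log K\rceil,\quad\lambda_h=\lambda_*K^{H-h}.$$
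We take $C$ large, so that $K\ge100\cdot16^{H+1}$ and $K$ exceeds any required absolute constant.

> **Algorithm 1.** $\mathrm{Solve}_h(a,v)$, which approximates the point $z$ with $\nabla\psi^{\lambda_h}(z)=\nabla\psi^{\lambda_h}(a)+v$.
>
> 1. If $h=0$, return $a+v/\lambda_0$. Otherwise set $x_{-1}=x_0=a$.
> 2. For $k=0,\dots,S$:
>    - $c_k=x_k+\frac{\sqrt K-1}{\sqrt K+1}(x_k-x_{k-1})$
>    - $u_k=\mathrm{Diff}\big(x_k,a;m(\lambda_{h-1},K^{-12})\big)+(\lambda_h-\alpha)(x_k-a)$
>    - $x_{k+1}=\mathrm{Solve}_{h-1}\big(x_k,\ v-u_k+(\lambda_{h-1}-\lambda_h)(c_k-x_k)\big)$
> 3. Return $x_{S+1}$.

The routine $\mathrm{Polish}(c)$ starts at $x=c$ and repeats the following update $\lceil C\log\chi\rceil$ times:
$$x\leftarrow\mathrm{Solve}_H\big(x,\ 2L(c-x)-\mathrm{Grad}(x;K^2\chi N)\big).$$

> **Algorithm 2.** Fed-BR (federated best response).
>
> 1. If $N\le\kappa^{3/2}$, use option I with $E=\lceil(N/\sqrt\kappa)^{1/4}\rceil$. Otherwise use option II with $E=\lceil\sqrt{N/\kappa}\rceil$.
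> 2. Set $T=\lceil CL\Delta/\epsilon^2\rceil$, $x_{-1}=0$ and $x_0=\mathrm{Polish}(0)$.
> 3. For $t=0,\dots,T-1$, with $s=E\lfloor t/E\rfloor$:
>    - if $t=s$, set $g_t=\mathrm{Grad}(x_t;K^2N)$
>    - otherwise, under option I, set $g_t=g_s+\mathrm{Diff}\big(x_t,x_s;m(L,K^{-4}E^{-2})\big)$
>    - otherwise, under option II, set $g_t=g_{t-1}+\mathrm{Diff}(x_t,x_{t-1};\chi EK^4)$
>    - set $x_{t+1}=\mathrm{Solve}_H(x_t,-g_t)$
> 4. Return $\mathrm{Polish}(x_t)$ for a uniformly random $t\in\{0,\dots,T-1\}$.

**Local Computation.** The function $\Phi_i-f_i(\cdot,y)$ is nonnegative and $2\Lambda$-smooth, so
$$\|\nabla\Phi_i(x)-\nabla_xf_i(x,y)\|^2\le4\Lambda\big(\Phi_i(x)-f_i(x,y)\big).$$
Any local solver that reaches a gap of order $\xi^2/\Lambda$ is therefore adequate. For one-point-concave clients with bounded maximizers and bounded gradient variance, polynomially many stochastic ascent steps suffice (Gower et al., 2021). Clients may use different solvers and step counts, and their replies need no normalization.

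## 5 Convergence Results

### 5.1 Nonconvex-PL Case

**Theorem 1.** *Suppose Assumptions 1–4 hold and $\xi\le\epsilon/(2\kappa N)^C$. Fed-BR returns an $\epsilon$-stationary point. Its expected number of rounds is at most*
$$\kappa^{o(1)}\log(2N)\left[\frac{L\Delta}{\epsilon^2}\Bigg(\underbrace{\sqrt\kappa}_{\text{full participation}}+\underbrace{\frac{\min\{\kappa^{1/8}N^{3/4},\sqrt{\kappa N}\}}P}_{\text{client sampling}}\Bigg)+\frac{\min\{n,\kappa N\}}P\right].$$

See Appendix B for the proof.

**Remark 1.** The sampling term is dominated by $\sqrt\kappa$ when $N\le P^{4/3}\sqrt\kappa$. For an arbitrarily large population, the leading term as $\epsilon\to0$ is $\sqrt\kappa\,\sigma L\Delta/(P\epsilon^3)$. Local steps are essential to these rates. By Pan and Li (2026), a deterministic method making one gradient query per round needs $\Omega(\kappa/\epsilon^2)$ rounds even for $n=1$.

### 5.2 Strongly Convex-PL Case

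**Theorem 2.** *Suppose Assumptions 1, 3 and 4 hold and every $f_i(\cdot,y)$ is $\mu_x$-strongly convex, with $\mu_x\ge\mu$. Let $\alpha=\mu_x$, $\kappa_x=L/\mu_x$ and $\xi\le\epsilon/(2\kappa)^C$. The iteration $x\leftarrow\mathrm{Solve}_H(x,-\mathrm{Grad}(x;n))$ reaches an $\epsilon$-stationary point in*
$$O\Big(\Big[\frac{n\log(2n)}P+(\kappa\kappa_x)^{1/2+o(1)}\Big]\log\frac{2\kappa L\Delta}{\epsilon^2}\Big)$$
*rounds in expectation.*

**Remark 2.** Both terms are necessary. Every client must be contacted. Also, the two-machine quadratics of Arjevani and Shamir (2015), written with private dual variables, force $\Omega(\sqrt{\kappa\kappa_x})$ rounds in their model.

**Remark 3.** The proof uses only convexity and (1). It therefore minimizes any convex finite sum satisfying (1) with $n+\chi^{1/2+o(1)}$ component gradients, up to logarithms. This gives a non-quadratic counterpart of the accelerated least-squares rates cited in Section 2. Any $n$ convex $\beta$-smooth functions satisfy (1) with $\Lambda=2n\beta$, so the usual rate $n+\sqrt{n\beta/\lambda_*}$ is a special case, up to the subpolynomial factor.

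### 5.3 Lower Bound

An algorithm is *zero-respecting* if a client's query can be nonzero only in coordinates where some earlier gradient was nonzero. Earlier gradients are those computed by anyone in previous rounds, or by that client in the current round. The output obeys the same restriction. We allow randomization, client state, unlimited exact local queries, and any choice of the $P$ clients.

**Theorem 3.** *Let $n\ge2$, $\kappa\ge C$ and $L\Delta/\epsilon^2\ge C\sqrt n$. There are one-point-concave clients satisfying Assumptions 1, 3 and 4 on which every zero-respecting algorithm needs*
$$\Omega\left(\frac{L\Delta}{\epsilon^2}\Big(\sqrt\kappa+\frac{\min\{\kappa^{1/6}n^{2/3},\sqrt{\kappa n}\}}P\Big)\right)$$
*rounds to produce a point with $\|\nabla\Phi(x)\|\le\epsilon$.*

See Appendix C for the proof.

**Corollary 3.1 (Round Complexity).** *In the regime of Theorem 3, and up to a factor $\kappa^{o(1)}\log n$, the optimal number of rounds for zero-respecting algorithms is*

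- *$\sqrt\kappa\,L\Delta/\epsilon^2$ if $n\le P^{4/3}\sqrt\kappa$;*
- *$\sqrt\kappa\,(1+\sqrt n/P)\,L\Delta/\epsilon^2$ if $n\ge\kappa^2$.*

*For all other $n$, the two bounds differ by at most a further factor $\kappa^{1/12}$.*

This follows by comparing Theorems 1 and 3. The ratio of their sampling terms is largest at $n=\kappa^{3/2}$.

## 6 Conclusion

A common maximizer bounds each client's gradient variation by the curvature of the global objective. This makes accelerated rates possible with very few clients per round.

Several questions remain. We have not closed the gap in the intermediate range of $n$, and the lower bound covers only zero-respecting algorithms. The subpolynomial factor is large, so Fed-BR is a complexity result and not yet a practical method. The upper bounds also need the global PL condition, and we do not know the optimal rate under a common maximizer without it.

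# Appendix

Appendix A states the published results we use and proves Lemma 1. Appendix B proves the upper bounds, and Appendix C proves the lower bound.

## A Background

**Fact A.1** (Karimi et al., 2016; Nouiehed et al., 2019). If $F$ is smooth, satisfies Assumption 3 and attains its maximum in $y$, then $\Phi$ is differentiable and $\Phi(x)-F(x,y)\ge\frac\mu2\operatorname{dist}(y,Y^*(x))^2$.

**Fact A.2** (Nesterov's potential; d'Aspremont et al., 2021, Chapter 4). Let $\mathcal M$ be $\nu$-smooth and $(\nu/K)$-strongly convex, with minimizer $z$. Put
$$V(x,x^-)^2=\mathcal M(x)-\mathcal M(z)+\tfrac\nu{2K}\|x^-+\sqrt K(x-x^-)-z\|^2.$$
If $c=x+\frac{\sqrt K-1}{\sqrt K+1}(x-x^-)$ and $x^+=c-\nabla\mathcal M(c)/\nu$, then $V(x^+,x)^2\le(1-K^{-1/2})V(x,x^-)^2$.

**Fact A.3** (Carmon et al., 2021). There is an $O(1)$-smooth $\Upsilon:\mathbb R\to[0,\infty)$ with $\Upsilon'(0)=0$ and $\Upsilon(0)\le10$ that has the following property. For every $\gamma\in(0,1]$, the function
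$$\tfrac{\sqrt\gamma}2(x_1-1)^2+\tfrac12\sum_{j=1}^T(x_{j+1}-x_j)^2+\gamma\sum_{j=1}^T\Upsilon(x_j)$$
has gradient norm greater than $\gamma^{3/4}/4$ whenever $x_T=x_{T+1}=0$.

**Proof of Lemma 1.** Assumption 4 gives $\Phi=\frac1n\sum_i\Phi_i$. The gaps $\Phi_i-f_i$ are nonnegative and average to $\Phi-F$. Hence every $y\in Y^*(x)$ maximizes every $f_i(x,\cdot)$.

Each $\psi_i$ is a maximum of convex functions. Their average is differentiable by Fact A.1, so each subdifferential is a singleton. It contains $\nabla_xf_i(x,y)-\alpha x$ for any maximizer $y$, which proves the gradient formula.

Take $y\in Y^*(x)$, and let $y'$ be a nearest point to it in $Y^*(x')$. The convex function $F(\cdot,y)-\frac\alpha2\|\cdot\|^2$ is tangent to $\psi^0$ at $x$. Therefore
$$D^0(x',x)\ge\Phi(x')-F(x',y)\ge\tfrac\mu2\|y'-y\|^2.$$
Since $\lambda\ge\mu$, this gives $D^\lambda(x',x)\ge\frac\mu2\|(x',y')-(x,y)\|^2$. The gradient differences of $\Phi_i$ and $\psi_i$ are at most $2L\|(x',y')-(x,y)\|$, which proves (1).

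Finally, let $g=\max_i\|\nabla\psi_i(x')-\nabla\psi_i(x)\|$ and $r=\|x'-x\|$. Adding (1) in both orders gives $2g^2\le\Lambda(gr+\lambda_*r^2)$, so $g\le\Lambda r$. ∎

## B Convergence of Fed-BR (Theorems 1 and 2)

### B.1 Intermediate Lemmas

For $A\ge2$, define
$$d^\lambda_A(a,z)=\sup_x\big[D^\lambda(x,a)-AD^\lambda(x,z)\big],\qquad Q^\lambda(e;z)=\sup_x\big[|\langle e,x-z\rangle|-\tfrac12D^\lambda(x,z)\big].$$
The first quantity compares the tangent planes at $a$ and $z$, and is nonincreasing in $A$. The second measures a gradient error against the curvature around $z$. Taking $x=z$ in the first, and using strong convexity, we have
$$d^\lambda_A(a,z)\ge D^\lambda(z,a)\ge\tfrac\lambda2\|a-z\|^2,\qquad Q^\lambda(e;z)\le\|e\|^2/\lambda.\tag{2}$$

**Lemma B.1 (Sampling Error).** *Fix $a,b$, $\lambda\ge\lambda_*$ and an integer $m\ge m(\lambda,\vartheta)$. Let $e$ be the error of $\mathrm{Diff}(b,a;m)$ when replies are exact. Every vector-valued function $X$ of the sample satisfies*
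$$|\mathbb E\langle e,X\rangle|\le3\vartheta\,\mathbb E\big[D^\lambda(X,a)+D^\lambda(X,b)\big]+\tfrac\lambda{32}\mathbb E\|X-\mathbb EX\|^2.\tag{3}$$
*Consequently, for fixed $z$, any $2\le A\le1/(96\vartheta)$ and any random vector $e'$,*
$$\mathbb EQ^\lambda(e+e';z)\le6\vartheta\big[d_A^\lambda(a,z)+d_A^\lambda(b,z)\big]+2\mathbb E\|e'\|^2/\lambda.\tag{4}$$

**Lemma B.2 (Comparing Tangent Planes).**

1. *$d^\lambda_{AB}(a,z)\le d^\lambda_A(a,b)+A\,d^\lambda_B(b,z)$.*
2. *If $e=\nabla\psi^\lambda(z)-\nabla\psi^\lambda(z')$, then $d_2^\lambda(z',z)$ and $d_2^\lambda(z,z')$ are at most $10Q^\lambda(e;z)$.*
3. *$d_A^{K\lambda}\le2Kd_A^\lambda$ and $d_A^\lambda\le2Kd_A^{K\lambda}$.*

Put $A_h=4^{h+1}$ and $B_h=2\cdot4^{2H-h+1}$. Then $A_h\le B_h\le K/200$ and $B_H=2A_H$.

**Lemma B.3 (Recursive Solver).** *Let $\lambda=\lambda_h$. For any $a,v,p$, put $e=\nabla\psi^\lambda(p)-\nabla\psi^\lambda(a)-v$. The output $x$ of $\mathrm{Solve}_h(a,v)$ satisfies*
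$$\mathbb E\,d^\lambda_{A_h}(x,p)\le K^{-5}d^\lambda_{B_h}(a,p)+KQ^\lambda(e;p)+K^{6h}\xi^2/\lambda_*.\tag{5}$$
*One call of $\mathrm{Solve}_H$ contacts $\chi^{1/2+o(1)}$ clients.*

### B.2 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Rescale so that $L=\lambda_*=1$, and omit the superscript $\lambda=1$ on $d$, $D$ and $Q$. Let $A=A_H$. We have $K^H\le\chi K^4$, so the assumption on $\xi$ ensures $(K^{6H}+E^2)\xi^2\le\epsilon^2/(K^2\Lambda)$.

Define
$$\mathcal M(c)=\min_x\{\Phi(x)+\|x-c\|^2\},$$
and let $p(c)$ be the minimizer. Then $\nabla\psi^1(p(c))=2c$ and $\nabla\Phi(p(c))=2(c-p(c))$.

*Polishing.* Lemma B.2(2) and (2) give $d_A(c,p(c))\lesssim\Lambda^2\|c-p(c)\|^2$. By (5), each update in Polish multiplies the expected value of $d_A(\cdot,p(c))$ by at most $K^{-5}$ and adds $O(\epsilon^2/(K\Lambda))$. Hence
$$\Lambda\,\mathbb E\,d_A(\mathrm{Polish}(c),p(c))\le\|c-p(c)\|^2+C\epsilon^2/K.\tag{6}$$

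*Descent.* For $t\ge-1$, let $p_t=p(x_t)$ and
$$G_t=\mathbb E\|x_t-p_t\|^2,\qquad J_t=\mathbb E\,d_A(x_{t+1},p_t),\qquad R_t=\mathbb E\|x_{t+1}-x_t\|^2.$$
Sums of these quantities run from $-1$ to $T-1$. Put $\Sigma=\sum_t(J_t+R_t)$.

Using $p_t$ as a candidate in $\mathcal M(x_{t+1})$ gives
$$\mathcal M(x_{t+1})\le\mathcal M(x_t)-\|x_t-p_t\|^2+\|x_{t+1}-p_t\|^2.$$
Also $R_t\le2G_t+4J_t$ by (2). It follows that
$$\sum G_t\le\Delta+2\sum J_t,\qquad\Sigma\le2\Delta+9\sum J_t.\tag{7}$$

For $0\le s\le t$, apply Lemma B.2(1)–(2) through the point $p_{s-1}$. This gives
$$\mathbb E\,d_{2A}(x_s,p_t)\le J_{s-1}+K\,\mathbb E\|x_{s-1}-x_t\|^2.\tag{8}$$
Let $Q_t=\mathbb EQ(g_t-\nabla\Phi(x_t);p_t)$. Since $\nabla\psi^1(p_t)-\nabla\psi^1(x_t)=-\nabla\Phi(x_t)$, inequalities (5) and (8) yield
$$J_t\le K^{-4}(J_{t-1}+R_{t-1})+KQ_t+\epsilon^2/K.\tag{9}$$

*Estimation error.* We claim that
$$\sum_{t=0}^{T-1}Q_t\lesssim K^{-3}\Sigma+T\epsilon^2/K^2.\tag{10}$$
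Under either option, the error of $g_s$ and the local errors together have mean square $O(\epsilon^2/K^2)$.

Under option I, apply (4) conditionally on the past, with these errors as $e'$. Using (8) and Cauchy–Schwarz,
$$Q_t\lesssim K^{-4}E^{-2}\Big(J_{s-1}+J_{t-1}+KE\sum_{r=s-1}^{t-1}R_r\Big)+\epsilon^2/K^2.$$
Each $J_r$ and $R_r$ occurs for $O(E)$ values of $t$, which proves (10).

Under option II, the sampling errors are martingale differences. Apply (1) between $p_r$ and each of $x_r,x_{r+1}$, then use (2) and (8). This gives
$$Q_t\lesssim\frac1{EK^4}\sum_{r=s}^{t-1}(J_r+J_{r-1}+KR_{r-1})+\epsilon^2/K^2,$$
and (10) follows again.

*Stationarity.* We have $G_{-1}\le\Delta$, so (6) gives $J_{-1}\lesssim\Delta$. Sum (9), insert (10) and (7), and absorb the term $CK^{-2}\sum J_t$. The result is
$$\sum J_t+\sum G_t\lesssim\Delta+T\epsilon^2/K.$$
Thus the average of $G_t$ over $0\le t<T$ is at most $\epsilon^2/100$. For the output $\hat x=\mathrm{Polish}(x_t)$, Lemma 1, (2) and (6) give
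$$\mathbb E\|\nabla\Phi(\hat x)\|^2\le8\,\mathbb E\|x_t-p_t\|^2+2\Lambda\,\mathbb E\,d_A(\hat x,p_t)\le\epsilon^2.$$

*Rounds.* Each call of Solve takes $\kappa^{1/2+o(1)}$ rounds, even for $P=1$. Up to a factor $\kappa^{o(1)}\log(2N)$, the remaining contacts per iteration number

- $N/E+\sqrt\kappa E^3\lesssim\sqrt\kappa+\kappa^{1/8}N^{3/4}$ under option I;
- $N/E+\kappa E\lesssim\sqrt{\kappa N}$ under option II.

These contacts come in batches, which are served $P$ at a time. The first call of Grad and the two calls of Polish account for the additive term in the theorem. ∎

**Proof of Theorem 2.** Here $\psi^{\lambda_*}=\Phi$, which is $2\Lambda$-smooth, and $\chi=16\kappa\kappa_x$. Let $p$ minimize $\Phi$, and write $d=d^{\lambda_*}_{A_H}$. Initially,
$$d(0,p)\le10\|\nabla\Phi(0)\|^2/\lambda_*\le40\chi\Delta.$$
By (5), each iteration multiplies $\mathbb E\,d(x,p)$ by at most $K^{-5}$ and adds at most $2K^{6H}\xi^2/\lambda_*$. Smoothness and convexity give
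$$\|\nabla\Phi(x)\|^2\le4\Lambda D^{\lambda_*}(p,x)\le4\Lambda\,d(x,p).$$
Hence $O(\log(2\kappa L\Delta/\epsilon^2))$ iterations suffice. Each uses one call of Grad and one of Solve. ∎

### B.3 Proofs of the Intermediate Lemmas

**Proof of Lemma B.1.** Let $i_1,\dots,i_m$ be the sample. Put $X_j=\mathbb E[X\mid i_1,\dots,i_j]$ and $v_j=X_j-X_{j-1}$, and let
$$\mathcal V=\sum_j\mathbb E\|v_j\|^2=\mathbb E\|X-\mathbb EX\|^2.$$
The index $i_j$ is independent of $X_{j-1}$, and $v_j$ has mean zero. Therefore
$$\mathbb E\langle e,X\rangle=\frac1m\sum_j\mathbb E\langle\nabla\psi_{i_j}(b)-\nabla\psi_{i_j}(a),v_j\rangle.$$
Add and subtract $\nabla\psi_{i_j}(X_{j-1})$. With $\mathcal B=\mathbb ED^\lambda(X,a)$, it suffices to prove
$$\frac1m\sum_j\mathbb E\big|\langle\nabla\psi_{i_j}(X_{j-1})-\nabla\psi_{i_j}(a),v_j\rangle\big|\le3\vartheta\mathcal B+\lambda\mathcal V/64.\tag{11}$$
The same argument then applies to $b$.

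*Subdividing the segment.* Let $q_j(\theta)=a+\theta(X_j-a)$, which is a martingale in $j$. Define
$$\theta_l=\frac{(1+\vartheta)^l}{1+(1+\vartheta)^l},\qquad|l|\le r:=\lceil2\vartheta^{-1}\log(4M_\lambda^2/\vartheta)\rceil.$$
These points satisfy
$$\theta_{l+1}-\theta_l=\vartheta\theta_l(1-\theta_{l+1}),\qquad\theta_{-r}=1-\theta_r\le\vartheta/(4M_\lambda^2).$$
Split the gradient difference in (11) at the points $q_{j-1}(\theta_l)$. By smoothness and Cauchy–Schwarz, the two end pieces contribute at most
$$2\Lambda\theta_{-r}\,\mathbb E\|X-a\|^2\le\vartheta\mathcal B.$$

Let $D_i$ be the Bregman divergence of $\psi_i$. The three-point identity gives
$$\langle\nabla\psi_i(p)-\nabla\psi_i(q),w\rangle=D_i(q+w,q)+D_i(q,p)-D_i(q+w,p)\le D_i(q+w,q)+D_i(q,p).$$
Take $i=i_j$, $p=q_{j-1}(\theta_l)$ and $q=q_{j-1}(\theta_{l+1})$. Apply the inequality with $w=\theta_{l+1}v_j$. Then apply it with $p,q$ exchanged and $w=\theta_lv_j$. Together these give
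$$\begin{aligned}|\langle\nabla\psi_i(q)-\nabla\psi_i(p),v_j\rangle|\le{}&\frac{\langle\nabla\psi_i(q)-\nabla\psi_i(p),q-p\rangle}{\theta_l}\\&+\sum_{\theta\in\{\theta_l,\theta_{l+1}\}}\frac{D_i(q_j(\theta),q_{j-1}(\theta))}\theta.\end{aligned}\tag{12}$$

*The first term of (12).* Here $p$ and $q$ are independent of $i_j$. The function $\rho(\theta)=D^\lambda(q_{j-1}(\theta),a)$ is convex, with $\rho(0)=\rho'(0)=0$. Averaging over $i_j$ and summing over $l$ gives at most
$$\vartheta\sum_l(1-\theta_{l+1})\big(\rho'(\theta_{l+1})-\rho'(\theta_l)\big)\le\vartheta\int_0^1(1-\theta)\,d\rho'(\theta)=\vartheta\rho(1).$$
By Jensen's inequality, its expectation is at most $\vartheta\mathcal B$.

*The second term of (12).* Bregman divergences telescope in expectation along a martingale, so
$$\sum_j\mathbb ED^\lambda(q_j(\theta),q_{j-1}(\theta))\le\mathbb ED^\lambda(q_m(\theta),a)\le\mathcal B.$$
Since (1) holds for every client, it applies to $i_j$ even though $v_j$ depends on $i_j$. Thus
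$$D_{i_j}(q_j(\theta),q_{j-1}(\theta))\le\theta\|v_j\|\sqrt{\Lambda D^\lambda(q_j(\theta),q_{j-1}(\theta))}.$$
Apply Cauchy–Schwarz over $j$ and the randomness. The total contribution of these terms to (11) is at most
$$\frac{4r}m\sqrt{\Lambda\mathcal B\mathcal V}\le\vartheta\mathcal B+\frac{4r^2\Lambda}{\vartheta m^2}\mathcal V\le\vartheta\mathcal B+\frac{\lambda\mathcal V}{64},$$
because $m\ge16rM_\lambda/\sqrt\vartheta$. This proves (11), and hence (3).

*Proof of (4).* For each sign, let $X$ maximize $\pm\langle e,x-z\rangle-\frac14D^\lambda(x,z)$. We have $\mathbb Ee=0$ and $\lambda\mathcal V\le2\mathbb ED^\lambda(X,z)$. So (3) gives
$$|\mathbb E\langle e,X-z\rangle|\le\big(6\vartheta A+\tfrac1{16}\big)\mathbb ED^\lambda(X,z)+3\vartheta\big[d^\lambda_A(a,z)+d^\lambda_A(b,z)\big].$$
The first coefficient is less than $\frac14$. Each of the two maxima is therefore bounded in expectation by the last term, and both are nonnegative. The remaining $\frac14D^\lambda(x,z)$ in the definition of $Q^\lambda$ absorbs $e'$ at a cost of $2\|e'\|^2/\lambda$. ∎

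**Proof of Lemma B.2.** Part 1 follows by composing the defining inequalities.

For part 2, write $D=D^\lambda$ and $Q=Q^\lambda(e;z)$. We have
$$D(z',z)\le\langle e,z-z'\rangle\le Q+\tfrac12D(z',z),$$
so both $D(z',z)$ and $\langle e,z-z'\rangle$ lie in $[0,2Q]$. The identity $D(x,z')-D(x,z)=\langle e,x-z'\rangle-D(z',z)$ now gives
$$|D(x,z')-D(x,z)|\le\tfrac12D(x,z)+5Q.$$
Both claims follow.

For part 3, let $\nu=(K-1)\lambda$. The first inequality follows from (2) and
$$D^{K\lambda}(x,a)\le D^\lambda(x,a)+\nu\|x-z\|^2+\nu\|a-z\|^2.$$
For the second, the function $g(x)=D^\lambda(x,a)-D^\lambda(x,z)$ is affine, and $g(z)\ge0$. Put $t=1/(2K)$ and $x'=z+t(x-z)$. By convexity of $D^0(\cdot,z)$,
$$tg(x)\le g(x')\le d_A^{K\lambda}(a,z)+(A-1)tD^0(x,z)+\tfrac12AK\lambda t^2\|x-z\|^2.$$
Divide by $t$ and use $A/2\le A-1$. This gives $g(x)\le2Kd_A^{K\lambda}(a,z)+(A-1)D^\lambda(x,z)$. ∎

**Proof of Lemma B.3.** Let $z$ solve $\nabla\psi^\lambda(z)=\nabla\psi^\lambda(a)+v$, and put $\varrho=d^\lambda_{2B_h}(a,z)$. We prove by induction on $h$ that
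$$\mathbb E\,d^\lambda_{A_h/2}(x,z)\le K^{-5}\varrho+K^{6h}\xi^2/\lambda_*.\tag{13}$$
This implies (5), because Lemma B.2 gives
$$\varrho\le d^\lambda_{B_h}(a,p)+10B_hQ^\lambda(e;p),\qquad d^\lambda_{A_h}(x,p)\le d^\lambda_{A_h/2}(x,z)+5A_hQ^\lambda(e;p).$$

*Base case.* For $h=0$, we have $\lambda\ge K^3\Lambda$ and
$$\|\nabla\psi^\lambda(x)-\nabla\psi^\lambda(z)\|=\|\nabla\psi^0(x)-\nabla\psi^0(a)\|\le\Lambda\|v\|/\lambda\le2\Lambda\|a-z\|.$$
Lemma B.2(2) and (2) give $d_2^\lambda(x,z)\le80K^{-6}\varrho\le K^{-5}\varrho$.

*Inductive step.* Put $\lambda'=K\lambda$, $\nu=\lambda'-\lambda$, $A=A_{h-1}$ and $B=2B_h$. Then $2A=A_h/2\le B$ and $2B=B_{h-1}$. Below, $d$ and $Q$ are taken at level $\lambda'$.

The function
$$\mathcal M(c)=\min_x\big\{D^\lambda(x,z)+\tfrac\nu2\|x-c\|^2\big\}$$
is $\nu$-smooth and $(\nu/K)$-strongly convex, with minimizer $z$. Let $p_k=c_k-\nabla\mathcal M(c_k)/\nu$, the point attaining the minimum at $c_k$. It satisfies
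$$\nabla\psi^{\lambda'}(p_k)=\nabla\psi^{\lambda'}(z)+\nu(c_k-z).\tag{14}$$
Apply (5) to the $k$th recursive call, with $p=p_k$. By (14), the vector $e$ in (5) is exactly the error $e_k$ of the $k$th call of Diff.

With $V$ from Fact A.2, define
$$W_k=\mathbb EV(x_k,x_{k-1})^2,\qquad Z_k=W_k+K^{-3}\mathbb E\,d_B(x_k,z),\qquad J_k=\mathbb E\,d_A(x_{k+1},p_k).$$
Lemma B.2(3) and (2) give $d_B(a,z)\le2K\varrho$ and $Z_0\lesssim K\varrho$.

The point $c_k$ is a convex combination of $x_k$ and $x_{k-1}+\sqrt K(x_k-x_{k-1})$. Hence $\nu\mathbb E\|c_k-z\|^2\le2KW_k$. By (14) and Lemma B.2(2), both $\mathbb Ed_2(p_k,z)$ and $\mathbb Ed_2(z,p_k)$ are at most $20KW_k$. Lemma B.2(1) then gives
$$\mathbb Ed_{2B}(x_k,p_k)\lesssim K^3Z_k,\qquad\mathbb Ed_{2B}(a,p_k)\lesssim K\varrho+K^2W_k,$$
$$\mathbb Ed_{2A}(x_{k+1},z)\le J_k+K^2W_k.\tag{15}$$

Apply (4) conditionally on the past, with $\vartheta=K^{-12}$. This gives
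$$\mathbb EQ(e_k;p_k)\lesssim K^{-9}Z_k+K^{-11}\varrho+\xi^2/\lambda_*.$$
The inductive hypothesis, in the form (5), now yields
$$J_k\lesssim K^{-2}Z_k+\mathcal F,\qquad\mathcal F:=K^{-10}\varrho+K^{6h-5}\xi^2/\lambda_*.$$

By smoothness, $\sqrt{\mathcal M-\mathcal M(z)}$ is $\sqrt{\nu/2}$-Lipschitz, so $V$ is $\sqrt\nu$-Lipschitz in its first argument. Also $\nu\mathbb E\|x_{k+1}-p_k\|^2\le2J_k$. Fact A.2 and Young's inequality give
$$W_{k+1}\le\big(1-\tfrac12K^{-1/2}\big)W_k+6\sqrt K\,J_k.$$
Combine this with (15) and the bound on $J_k$. For large $K$,
$$Z_{k+1}\le\big(1-\tfrac14K^{-1/2}\big)Z_k+C\sqrt K\,\mathcal F.$$
Hence $Z_S\le K^{-12}Z_0+CK\mathcal F\lesssim K\mathcal F$. By (15) and Lemma B.2(3),
$$\mathbb E\,d^\lambda_{2A}(x_{S+1},z)\lesssim K^4\mathcal F=K^{-6}\varrho+K^{6h-1}\xi^2/\lambda_*.$$
The implied constant does not depend on $h$, so (13) follows for large $K$.

*Contacts.* At depth $j=1,\dots,H$, there are $(S+1)^j\le K^{j/2}(50\log K)^j$ calls of Diff. Each has size $O\big(K^{19}\log\chi\cdot\max\{1,\sqrt\chi K^{-j/2}\}\big)$. Since $K^{H/2}\le K^2\sqrt\chi$, the total is
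$$O\big(\sqrt\chi\,HK^{21}(50\log K)^H\log\chi\big)=\chi^{1/2+o(1)}.\qquad∎$$

## C Lower Bound (Theorem 3)

Rescaling function values and variables preserves $\kappa$, the ratio $L\Delta/\epsilon^2$ and the zero-respecting property. After dividing $\kappa$ by a constant, it therefore suffices to build instances with smoothness $O(1)$ and PL constant $\Omega(1/\kappa)$. We may also take $n$ to be a power of two, by giving the zero function to fewer than half of the clients.

### C.1 Construction and Intermediate Lemma

This instance gives the sampling term. It has $T$ stages. In each stage, every client holds a slope on a private coordinate, and progress requires discovering a constant fraction of these coordinates. The slopes are switched on while the coordinates have large curvature, which is compatible with (1). The curvature is then removed.

Assume $n\ge C\sqrt\kappa$ and $P\le n/16$. Let $G\ge1$ be the smallest power of two with $nG^3\ge\kappa^2$, and put
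$$k=\kappa/G,\qquad\Gamma=k/G,\qquad\ell=\sqrt{n/k},\qquad\rho=\sqrt n/k.$$
Then $1\le\Gamma\le k$ and $k^2\le nG$. Also $\ell\ge(n^2/\kappa)^{1/6}$ exceeds any required constant. Split the clients into $G$ equal groups. A superscript $\mathcal G$ restricts a vector in $\mathbb R^n$ to the group $\mathcal G$.

The variables are $x=(t,z_1,\dots,z_T)$ and $y=\sqrt n\,(w,u_1,\dots,u_T)$, where $t,w\in\mathbb R^T$ and $z_j,u_j\in\mathbb R^n$. Write $\tau=t/\ell$ and $\zeta_j=z_j/\rho$. Fix two smooth scalar functions:

- a step $s$, equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le s'\le2$ everywhere and $s'\ge1$ on $[\frac14,\frac34]$;
- a clip $g$, equal to the identity on $[-3,3]$, with $0\le g'\le1$ everywhere and $g'=0$ outside $[-4,4]$.

Let $r_j(\tau)=\|(\tau_1-1,\dots,\tau_{j-1}-1,\tau_j)\|$, and put $\varphi_j=s(4-10r_j)$ and $\omega_j=s(2-10r_j)$. The functions $\varphi_j$ have disjoint supports, and $\varphi_j=1$ near the support of $\omega_j$. Define
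$$W(u)=\int_0^{\|u\|}\min\{\Gamma r,\,1,\,(3-r)_+/2\}\,dr,\qquad U(a)=-\int_0^a\min\{|r|,\,1,\,\ell-r\}\,dr.$$

For a small absolute constant $c$, let $\epsilon_0=c^2/128$ and
$$N_j=\frac1n\sum_is\Big(\frac{2\sqrt n\,z_{ji}}c\Big),\qquad V(x)=\sum_j\Big[U(t_j)-4\epsilon_0\,s(4N_j-1)\,s(t_j+\tfrac12)\Big].$$
Client $i$ in group $\mathcal G$ has the objective $f_i=\ell^2(b_i-c\pi_i)+V$, where
$$b_i=\sum_j\Big[\langle u_j^{\mathcal G},\zeta_j^{\mathcal G}\rangle-\tfrac12\|u_j^{\mathcal G}\|^2-\omega_j(\tau)W(u_j^{\mathcal G})\Big]-\tfrac12\|w-\tau\|^2,$$
$$\pi_i=\sum_j\Big[\varphi_j(\tau)g(u_{ji})+\varphi_j(w)\,g'(u_{ji})\,k\,g\Big(\frac{\zeta_{ji}-u_{ji}}k\Big)\Big].$$

**Lemma C.1.**

1. *Each $f_i$ is $O(1)$-smooth and one-point-concave at a common maximizer. The average $F$ satisfies Assumption 3 with $\mu=1/(4\kappa)$.*
2. *We have $\Phi(0)-\inf\Phi\le2\ell T$, and $\|\nabla\Phi(x)\|>\epsilon_0$ whenever $t_T=0$.*
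3. *A zero-respecting algorithm has $t_T=0$ throughout its first $Tn/(8P)$ rounds.*

### C.2 Proof of Theorem 3

It suffices to prove the two terms separately, since we may choose the harder instance.

*The term $\sqrt\kappa$.* Let $\delta_0(x)=\kappa^{-1/4}(x_1-1)$, and $\delta_j(x)=x_{j+1}-x_j$ for $1\le j\le T$. Define
$$f_i(x,y)=\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\Big[y_j\delta_j(x)-\frac{y_j^2}{2\kappa}\Big]+\frac12\sum_{j=1}^T\Upsilon(x_j).$$
These functions are $O(1)$-smooth and concave in $y$, with common maximizer $y_j=\kappa\delta_j(x)$. Their average is $1/(2\kappa)$-strongly concave.

The function $\Phi$ is $\kappa/2$ times the function in Fact A.3, with $\gamma=1/\kappa$. Its initial gap is at most $\sqrt\kappa/4+5T$. Its gradient norm exceeds $\kappa^{1/4}/8$ while $x_T=x_{T+1}=0$. No client holds two consecutive links, so each round reveals at most one new coordinate of $x$. We may take $T$ of order $\sqrt\kappa L\Delta/\epsilon^2$, which proves the first term.

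*The sampling term.* If $n<C\sqrt\kappa$ or $P>n/16$, this term is dominated by the first. Otherwise, use Lemma C.1 with $T$ of order $L\Delta/(\ell\epsilon^2)$. We have $T\ge1$ because $\ell\le\sqrt n$. The number of rounds is at least
$$\frac{Tn}{8P}\gtrsim\frac{L\Delta}{\epsilon^2}\cdot\frac{\sqrt{nk}}P.$$
Finally, $k\ge\min\{\kappa,(n\kappa)^{1/3}/2\}$ by the choice of $G$. ∎

### C.3 Proof of the Intermediate Lemma

**Part 1.** *Smoothness.* We have $0\le W\le3$ and $\|\nabla W\|\le1$. Almost everywhere, $-\frac12I\preceq\nabla^2W\preceq\Gamma I$. At most one index $j$ is active in the cutoffs at $\tau$, and at most one at $w$.

Consequently, the Hessian blocks of $b_i-c\pi_i$ satisfy the bounds below, uniformly in $T$. Here $\eta=(w,u)$. The last row is the factor that converts each block to the Hessian of $\ell^2(b_i-c\pi_i)$ in $(x,y)$.

| Block | $\zeta\zeta$ | $\zeta\tau$ | $\zeta\eta$ | $\tau\tau$ | $\tau\eta$ | $\eta\eta$ |
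|---|---|---|---|---|---|---|
| Norm | $O(1/k)$ | $0$ | $O(1)$ | $O(1)$ | $O(1)$ | $O(k)$ |
| Factor | $k$ | $\sqrt k$ | $1$ | $1$ | $k^{-1/2}$ | $1/k$ |

The function $V$ is separable over $j$, and $N_j$ has gradient and Hessian of norm $O(1)$. Hence $f_i$ is $O(1)$-smooth.

*The maximizer.* Let $\|\cdot\|_i$ be the norm on the coordinates of $\eta$ used by client $i$. In these coordinates, $b_i$ is $\frac12$-strongly concave. All the $b_i$ are maximized at the point $\eta^*$ defined by $w^*=\tau$ and
$$\zeta_j^{\mathcal G}=u_j^{*\mathcal G}+\omega_j(\tau)\nabla W(u_j^{*\mathcal G})\quad\text{for every }j,\mathcal G.\tag{16}$$
In particular, $\|\zeta_j^{\mathcal G}-u_j^{*\mathcal G}\|\le1$. If these two vectors differ, then both have norm less than $3$, and $\omega_j(\tau)>0$. In that case $g''(u^*_{ji})=0$ for $i\in\mathcal G$, and $\nabla\varphi_j(\tau)=0$. Therefore, at $\eta^*$,
$$\partial_{u_{ji}}\pi_i=\varphi_j(\tau)g''(u^*_{ji})(\zeta_{ji}-u^*_{ji})=0,\qquad\nabla_w\pi_i=\sum_j\nabla\varphi_j(\tau)g'(u^*_{ji})(\zeta_{ji}-u^*_{ji})=0.$$
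For the same reason, $\pi_i(\eta^*)=\sum_j\varphi_j(\tau)g(\zeta_{ji})$.

On the set $\|\eta-\eta^*\|_i\le1$, the $\eta$-Hessian of $\pi_i$ is $O(1)$. Everywhere, $\|\nabla_\eta\pi_i\|\lesssim1+\max_j|\zeta_{ji}-u_{ji}|$. Together these give $\|\nabla_\eta\pi_i(\eta)\|\lesssim\|\eta-\eta^*\|_i$ for all $\eta$. Integrating gives $|\pi_i(\eta)-\pi_i(\eta^*)|\lesssim\|\eta-\eta^*\|_i^2$.

For small $c$, strong concavity of $b_i$ thus implies that $\hat f_i=b_i-c\pi_i$ satisfies
$$0\le\hat f_i(\eta^*)-\hat f_i(\eta)\le\langle\nabla_\eta\hat f_i(\eta),\eta^*-\eta\rangle-\tfrac18\|\eta-\eta^*\|_i^2.$$
This proves that $y^*=\sqrt n\,\eta^*$ is a common maximizer, and that each client is one-point-concave. The average of $\|\cdot\|_i^2$ over clients is at least $\|\cdot\|^2/G$. Hence
$$\Phi(x)-F(x,y)\le\langle\nabla_yF,y^*-y\rangle-\frac{\|y^*-y\|^2}{8\kappa}\le2\kappa\|\nabla_yF\|^2.$$

**Part 2.** Let $\mathcal K(\zeta,\omega)=\max_u\{\langle u,\zeta\rangle-\frac12\|u\|^2-\omega W(u)\}$. By Part 1,
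$$\Phi=\ell^2\sum_j\Big[\frac1G\sum_{\mathcal G}\mathcal K(\zeta_j^{\mathcal G},\omega_j(\tau))-\frac cn\varphi_j(\tau)\sum_ig(\zeta_{ji})\Big]+V.$$
Since $W(u)\le\frac\Gamma2\|u\|^2$, we have $\mathcal K(\zeta,\omega)\ge\|\zeta\|^2/(4\Gamma)$. Thus
$$\Phi\ge\sum_j\big[\tfrac14\|z_j\|^2-c\|z_j\|-\ell-4\epsilon_0\big]\ge-2\ell T,$$
while $\Phi(0)=0$.

Put $m_j=\sqrt n\,u_j^*/G$. With $g'$ applied coordinatewise,
$$\nabla_{z_j}\Phi=m_j-\frac c{\sqrt n}\varphi_j(\tau)g'(\zeta_j)+\nabla_{z_j}V.\tag{17}$$
The last vector has nonpositive entries and norm at most $c$. From (16) and the definition of $W$,
$$\|z_j\|\le2\|m_j\|,\qquad\frac{\ell^2}G\sum_{\mathcal G}W(u_j^{*\mathcal G})\le\tfrac12\|m_j\|^2.$$

Suppose that $\|\nabla\Phi(x)\|\le\epsilon_0$ and $t_T=0$. By (17), $\|m_j\|\le3c$ and $\|z_j\|\le6c$ for every $j$. At most one stage contributes to $\nabla_t(\Phi-V)$, so this vector has norm $O(c^2/\ell)\le\epsilon_0$. It follows that
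$$\|\nabla_tV\|\le2\epsilon_0.\tag{18}$$

The two terms of $\partial_{t_j}V$ never have opposite signs. Also $|U'(a)|\ge\min\{1,\operatorname{dist}(a,\{0,\ell\})\}$. So $t$ is within Euclidean distance $2\epsilon_0$ of $\{0,\ell\}^T$. Let $j$ be the first index with $|t_j|\le2\epsilon_0$, which exists because $t_T=0$. Then $\varphi_j(\tau)=\omega_j(\tau)=1$.

The number of groups with $\|z_j^{\mathcal G}\|>\rho$ is at most $36c^2/\rho^2\le36c^2G\le G/4$. In every other group, (16) gives $m_j^{\mathcal G}=\frac\Gamma{1+\Gamma}z_j^{\mathcal G}$. By (17), a coordinate in such a group with $z_{ji}\le c/(2\sqrt n)$ has $\partial_{z_{ji}}\Phi\le-c/(2\sqrt n)$. There are at most $4n\epsilon_0^2/c^2\le n/4$ such coordinates.

Thus at least half of the coordinates of $z_j$ exceed $c/(2\sqrt n)$, and $N_j\ge\frac12$. This gives $\partial_{t_j}V\le-4\epsilon_0$, contradicting (18).

**Part 3.** For $\mathcal S\subseteq\{1,\dots,n\}$, let $\mathcal E(j,\mathcal S)$ be the coordinate subspace in which

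- $t_{j'}=w_{j'}=0$ for $j'\ge j$;
- $z_{j'}=u_{j'}=0$ for $j'>j$;
- $z_j$ and $u_j$ are supported on $\mathcal S$.

If $|\mathcal S|\le n/4$, then $\nabla f_i$ maps $\mathcal E(j,\mathcal S)$ into $\mathcal E(j,\mathcal S\cup\{i\})$. Indeed, $N_{j'}\le\frac14$ for $j'\ge j$, so the factor $s(4N_{j'}-1)$ and its derivative vanish. The cutoffs of later stages vanish nearby, and those of stage $j$ have zero derivative in coordinate $j$. Finally, $U'(0)=0$ and $\nabla W(u)$ is parallel to $u$.

A round that starts in $\mathcal E(j,\mathcal S)$ with $|\mathcal S|+P\le n/4$ therefore adds at most $P$ elements to $\mathcal S$, however many local queries are made. Any other round also starts in $\mathcal E(j+1,\emptyset)$, and so ends in some $\mathcal E(j+1,\mathcal S')$ with $|\mathcal S'|\le P$.

Each of the $T$ stages thus lasts at least $\lfloor n/(4P)\rfloor-1\ge n/(8P)$ rounds, and $t_T=0$ throughout them. ∎
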